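# Sharp Mixing of the Snake Algorithm: Cutoff for Tame Margins without Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

The Snake algorithm of Nie, Wang and Zhang samples binary matrices with fixed row and column sums by flipping the first loop closed by a random alternating walk. We determine its mixing time for tame margins, meaning that the two dimensions are comparable and the maximum-entropy matrix is bounded away from 0 and 1. For such margins the chain mixes in $\Theta(n^{3/2}\log n)$ steps from the worst initial matrix, using $O(mn\log n)$ expected work. The bound given with the algorithm was $O(n^7)$ steps. If, in addition, the smallest row sum and the largest column sum are not outliers, the chain has total-variation cutoff at an explicit time. For square matrices with all margins equal to $pn$, with $p\in(0,1)$ fixed, this time is $(4/\sqrt\pi)\,p(1-p)\,n^{3/2}\log n$. The same results hold for the directed-graph version under the same assumptions. The proof rests on a curvature inequality with the asymptotically exact rate, which uses the fact that two independent Snake loops meet twice with probability bounded away from zero.

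## 1 Introduction

Many exact tests condition a binary table on its row and column sums. Ecologists do so to judge patterns of species co-occurrence, and psychometricians do so to remove the nuisance parameters of the Rasch model (Besag and Clifford, 1989). The null distribution is then uniform on a very large set of matrices and is usually simulated by a Markov chain. A user of such a test needs to know how long the chain must run.

The most studied chain is the swap chain, which flips one $2\times2$ checkerboard at a time. Its polynomial mixing was conjectured by Kannan et al. (1999), proved for stable margins by Erdős et al. (2022), and proved for all margins by Fu et al. (2026). Sharper results concern sparse problems. Tikhomirov and Youssef (2024) found the order of the mixing time for regular bipartite graphs of fixed degree; see also Robertson (2026). Cutoff is known for random transpositions and random cycles (Diaconis and Shahshahani, 1981; Berestycki et al., 2011; Hough, 2016) and for rewiring of perfect matchings (Olesker-Taylor, 2023). It is also known for a fixed-dimensional projection of a constrained switch chain (Kortchemski et al., 2026).

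Nie et al. (2026) proposed the Snake algorithm, which never rejects and flips about $\sqrt n$ entries per step. Its move is the matrix counterpart of the short-loop update for ice models (Rahman and Stillinger, 1972; Barkema and Newman, 1998). They proved that it mixes in $\Theta(\sqrt n\log n)$ steps on permutation matrices, using characters of the symmetric group. For other margins they compared it with the swap chain. That comparison ignores all long loops and gives $O(n^7)$ steps when $m\asymp n$. They asked for sharp estimates on broader classes of margins, and for a mixing analysis of their directed-graph variant, D-Snake.

We answer both questions for tame margins, which are the margins of tables of comparable dimensions whose fitted Rasch probabilities stay away from 0 and 1.

- For all tame margins the mixing time is $\Theta(n^{3/2}\log n)$. The total work is within a factor $\log n$ of the size of the matrix.
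- If the extreme margins are not outliers, there is cutoff at time $\lambda_*^{-1}\log n$. The rate $\lambda_*$ is an explicit function of the fitted Rasch model and is also the asymptotic spectral gap.
- Both statements hold for D-Snake.

To our knowledge, cutoff has not previously been proved for the Snake chain on any class of margins. Sparse margins are not treated here.

The method belongs to the calculus of Bakry and Émery (1985). See Boudou et al. (2006) for jump processes, and Salez (2024) for links between curvature and cutoff. As in hypocoercivity (Villani, 2009), we add small auxiliary terms to the natural functional. The new ingredients are a least-squares gradient along random loops and a rigidity estimate obtained by exchanging arcs between two loops.

Section 2 describes the algorithm and the class of margins. Section 3 states the theorems and explains the ideas. Appendix A contains the proofs.

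## 2 The Snake Algorithm

Let $\Sigma$ be the set of $m\times n$ binary matrices with row sums $r_i$ and column sums $c_j$, and let $U$ be the uniform law on $\Sigma$. We consider sequences of margins with $n\to\infty$.

### 2.1 From alternating loops to directed cycles

Let $V$ be the set of all rows and columns, which we call its two *sides*. We identify $M\in\Sigma$ with a directed graph on $V$. The cell $(i,j)$ gives the arc $j\to i$ if $M(i,j)=1$, and the arc $i\to j$ otherwise. Fixing the margins amounts to fixing the out-degrees $o_i=n-r_i$ and $o_j=c_j$. Alternating loops become directed cycles.

**Algorithm 1** (one Snake step; Nie et al., 2026).

1. Choose a uniformly random arc $(X_0,X_1)$ of $M$.
2. Given $X_t$, choose $X_{t+1}$ uniformly among its out-neighbours.
3. Stop at the first time $T$ such that $X_T=X_\tau$ for some $\tau<T$.
4. Reverse the cycle $\gamma=(X_\tau,\dots,X_T)$, whose length is $L=T-\tau$.

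The transition matrix $P$ is symmetric and irreducible (Nie et al., 2026, Theorem 1). We write $t_{\rm mix}(\epsilon)$ for the least $t$ such that $\max_M\|P^t(M,\cdot)-U\|_{\rm TV}\le\epsilon$. No laziness is added.

### 2.2 Tame margins

Following Barvinok and Hartigan (2013), we call the margins *$\delta$-tame* if $\delta n\le m\le n/\delta$ and there are positive weights $(x_v)_{v\in V}$ such that the matrix
$$z_{ij}=\frac{x_i}{x_i+x_j}$$
has the given margins and has all entries in $[\delta,1-\delta]$. This is the maximum-entropy matrix, or equivalently the fitted Rasch model. The weights are unique up to a common factor. We fix that factor, and define $\lambda_*$, by
$$\sum_{v\in V}(x_vo_v)^2=\frac\pi8,\qquad \lambda_*=\min_{\text{rows }i}x_i+\min_{\text{columns }j}x_j.\tag{1}$$
For tame margins, every $x_v$ has order $n^{-3/2}$.

We say that the margins have *no outliers* if, for every fixed $\alpha>0$, both of the following hold:

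- there are $n^{1-o(1)}$ rows with $r_i\le r_{\min}+\alpha n$;
- there are $n^{1-o(1)}$ columns with $c_j\ge c_{\max}-\alpha n$.

This is the case, for example, when a positive fraction of the rows attain $r_{\min}$ and a positive fraction of the columns attain $c_{\max}$.

### 2.3 Extension to directed graphs

For simple directed graphs with given degrees, $m=n$ and the diagonal cells are forbidden. These cells give no arc, so $o_i=n-1-r_i$. Algorithm 1 is then D-Snake, whose kernel is also symmetric (Nie et al., 2026, Proposition 1). Tameness and $\lambda_*$ are defined as above, using off-diagonal cells only.

## 3 Theoretical analysis

### 3.1 Mixing time and computational cost

**Theorem 1 (Tame margins).** *Fix $\delta>0$ and $\epsilon\in(0,1)$. There is $c=c(\delta)>0$ such that, for $\delta$-tame margins and $n\to\infty$,*
$$c\,n^{3/2}\log n\le t_{\rm mix}(\epsilon)\le(1+o(1))\frac{\log n}{\lambda_*},\qquad \operatorname{gap}(P)\ge(1-o(1))\lambda_*.$$
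*In particular $t_{\rm mix}(\epsilon)=\Theta(n^{3/2}\log n)$, and the expected number of entries visited in this many steps is $O(mn\log n)$.*

With the candidate lists and hash tables described by Nie et al. (2026), each visited entry costs $O(1)$ operations.

### 3.2 Cutoff

**Theorem 2 (Cutoff).** *For $\delta$-tame margins with no outliers and every fixed $\epsilon\in(0,1)$,*
$$t_{\rm mix}(\epsilon)=(1+o(1))\frac{\log n}{\lambda_*},\qquad \operatorname{gap}(P)=(1+o(1))\lambda_*.$$
*The same mixing asymptotics hold from all but a vanishing fraction of initial matrices. The lazy chain $(I+P)/2$ has cutoff at twice this time.*

If $r_i=pn$ and $c_j=pm$ for all $i,j$, with $p\in(0,1)$ fixed and $m\asymp n$, then (1) gives
$$t_{\rm mix}(\epsilon)=(1+o(1))\,p(1-p)\sqrt{\frac{8mn(m+n)}{\pi}}\;\log n.$$

The formula has a simple reading. The cell $(i,j)$ behaves like a two-state chain that turns on at rate $x_i$ and off at rate $x_j$. The slowest cells lie where the sparsest rows meet the densest columns. Their overlap with the initial matrix is about $n^2e^{-\lambda_*t}$, and it is hidden by fluctuations of size $n$ at time $\lambda_*^{-1}\log n$. The theorem says that no other statistic remembers the start for longer.

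### 3.3 Directed graphs

**Theorem 3 (D-Snake).** *Theorem 1 holds for D-Snake on $\delta$-tame directed degree sequences. Theorem 2 holds for those that also have no outliers.*

### 3.4 Ideas of the proof

Given a function $f$ and a state $M$, we reverse a random loop and fit a linear function to the change in $f$. The fitted coefficients serve as the gradient of $f$ at $M$. After a short burn-in, the gradients of linear functions contract at rate $\lambda_*$ in a suitable norm (Sections A.2–A.4).

The difficulty is the residual of the fit. Two loops of length about $\sqrt n$ meet twice with constant probability, and their union then splits into two loops in two different ways. Hence a function with small second differences is nearly additive under exchanges of arcs. We show that this forces it to be nearly linear (Section A.6).

Second differences are also the positive term in a Bakry–Émery computation, so they pay for the errors caused by the residual. We need gradients at two loop lengths, $n^{1/2}$ and $n^{1/4}$. The longer one produces the positive term, and the shorter one commutes with the dynamics accurately enough to give the exact rate (Section A.7).

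## 4 Conclusion

For tame margins, the Snake algorithm and its directed variant mix after $O(mn\log n)$ expected work. If there are no outliers, the number of steps needed is determined to first order by (1). Three questions remain open here: the cutoff time when a few rows or columns are outliers, the width of the cutoff window, and the case of sparse margins. In the sparse case two loops share an entry too often for our error estimates.

## Appendix A. Proofs of the theoretical results

### A.1 Notation and one-step estimates

The proofs treat Snake and D-Snake together. Sums over pairs of vertices run over allowed cells. Constants $c,C$ depend only on $\delta$, and $n$ is large. Put
$$k=\sqrt n,\qquad\lambda=k^{-3},\qquad T_0=\lceil k\log n\rceil,\qquad\Delta=\lceil\log^2n\rceil.$$
The symbols $\lesssim$ and $\tilde O$ hide fixed powers of $\log n$. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. All quantities below are polynomially bounded. We therefore discard events of negligible weight, and inequalities are understood up to negligible additive errors.

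Until Section A.10 we use the continuous-time chain $(M_t)$ with generator $\mathcal L=P-I$. We use the following notation.

- $K(u,v)=\mathbf 1\{u\to v\}/o_u$ is the kernel of the walk $X$ in $M$.
- $\nu$ is the stationary measure of $K$, with mass one on each side.
- $w(\alpha)=\prod_{(u,v)\in\alpha}1/o_u$ is the *weight* of a walk or arc set $\alpha$.
- $M^S$ is $M$ with the arcs of $S$ reversed, and $\bar e$ is the reverse of the arc $e$.
- $P(M,\gamma)$ is the probability that Algorithm 1 selects $\gamma$. Cycles are always simple.
- $p_{uv}=x_v/(x_u+x_v)$, $\ \kappa_{uv}=x_up_{uv}$, and $\xi_{uv}=\mathbf 1\{u\to v\}-p_{uv}$.

Thus $\kappa$ is symmetric and of order $\lambda$, while $\xi$ is antisymmetric with $\sum_v\xi_{uv}=0$.

**Lemma 1.** *For every $M\in\Sigma$:*

*(a) $K^t(u,v)\le C/n$ for $t\ge1$, and $\sum_{t=1}^CK^t(u,v)\ge c/n$. Hence $\nu(v)\asymp\mathbb P(X_t=v)\asymp1/n$.*

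*(b) From any vertex, the walk avoids a given set of $s$ vertices for $t$ steps with probability at most $Ce^{-cst/n}$. Also $\mathbb P(T>t)\le Ce^{-ct^2/n}$.*

*(c) $P(M,\gamma)\le Cw(\gamma)|\gamma|/k$. The reverse inequality holds up to a constant if $|\gamma|\le k$, and up to logarithms if $|\gamma|\lesssim k$.*

*(d) For $C\le\ell\le ck$, the cycles through a given arc with length in $[\ell,2\ell]$ have total weight $\asymp\ell/n^2$. Each arc lies on $\gamma$ with probability $\asymp\lambda$, and $\mathbb EL\asymp k$.*

*(e) Any $b$ distinct arcs all lie on $\gamma$ with probability $\lesssim b!\,\lambda\,(C/n)^{b-1}$.*

*Proof.* (a) The upper bound follows from $o_u\ge cn$. The number of arcs leaving a vertex set $A$ is $\sum_{u\in A}o_u$ minus the number of cells inside $A$. It therefore equals $\sum_{u\in A,v\notin A}p_{uv}$.

Start with $A$ equal to the out-neighbourhood of $u$. While $|V\setminus A|\ge c_1n$, at least $cn^2$ arcs leave $A$. So at least $cn$ outside vertices have $cn$ in-neighbours in $A$, and we add them to $A$. After boundedly many rounds $|V\setminus A|<c_1n$. If $c_1$ is small, every vertex then has $cn$ in-neighbours in $A$. This proves the lower bound. The law of $X_0$ is comparable to $\nu$, so the same holds for $X_t$.

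(b) By (a), each block of $C$ steps hits a given set of size $s$ with probability at least $cs/n$. Apply this to a fixed set, and to the set already visited. In particular, $T>T_0$ has negligible probability.

(c) The ratio $P(M,\gamma)/w(\gamma)$ is the sum, over $z\in\gamma$ and $t\ge0$, of the probability that $X_t=z$ with no earlier repeat or visit to $\gamma$. Each term is at most $(C/n)\mathbb P(T\ge t)$ and at least $c/n-Ct(t+|\gamma|)/n^2$.

(d) By (a), closed walks through the arc with these lengths have weight $\asymp\ell/n^2$. Those with a repeated vertex have weight at most $C\ell^3/n^3$. With (c), this gives the lower bound on the probability. The upper bound is $C\,\mathbb ET/n^2$.

(e) Order the arcs by time. The first costs $CT_0/n^2$, and each later one costs $C/n+CT_0/n^2$. ∎

Let $\eta=\eta(\delta)>0$ be a small constant, fixed in Lemma 3. Call $M$ *spread* if any two rows have at least $\eta n$ common out-neighbours, and *weakly spread* if they have at least $\eta n/2$. For weakly spread $M$, coupling gives
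$$K^t(u,v)=\nu(v)\bigl(1+O(e^{-ct})\bigr)\tag{2}$$
whenever $t\ge1$ has the parity required by the sides of $u$ and $v$. So parts of the walk that are $\Delta$ steps apart are independent, given their sides, up to negligible error.

A *bridge* is a walk with given endpoints and length, chosen with probability proportional to $w$. Its length is always taken to have the required parity.

### A.2 Flip probabilities and linear response

Let $\mathcal H$ be the space of antisymmetric functions $B(u,v)$ on allowed cells, extended by zero, with
$$\|B\|^2=n^{-2}\sum_{u,v}(\kappa_{uv}/\lambda)B(u,v)^2.$$
For a function $g$ on $V$ put $\|g\|^2=n^{-1}\sum_vg_v^2$. Write $B(S)$ for the sum of $B$ over the arcs of $S$.

The functions $g_v-g_u$, called *potential differences*, sum to zero on cycles. Let $\mathcal H_0$ be their orthogonal complement, with orthogonal projection $\Pi_0$. The linear function $f_B(M)=-\frac12B(M)$ satisfies $f_B(M^S)-f_B(M)=B(S)$. Finally, put
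$$KB(u)=\sum_vK(u,v)B(u,v),\qquad B_u^*=\|B\|+\Bigl(n^{-1}\sum_vB(u,v)^2\Bigr)^{1/2},$$
and $N_{uv}=|B(u,v)|+B_u^*+B_v^*$.

**Lemma 2.** *Let $M$ be spread, and put $y_u=\nu(u)\,\mathbb EL/(2o_u)\asymp\lambda$.*

*(a) $\mathbb EL=(1+o(1))\bigl(\pi/(2\sum_v\nu(v)^2)\bigr)^{1/2}$.*

*(b) There are $\theta_u,\theta_v'=\tilde O(1/k)$ such that each arc $(u,v)$ of $M$ lies on $\gamma$ with probability $y_u(1+\theta_u+\theta'_v)+\tilde O(\lambda/n)$.*

*(c) For $B\in\mathcal H$ there is a function $g$, linear in $B$, with $\|g\|\lesssim\|KB\|+k^{-1/2}\|B\|$, and with the following property. Put*
$$\Lambda_MB(u,v)=(y_u+y_v)B(u,v)+y_ug_v-y_vg_u.$$
*If $S\subset M$ has $|S|\lesssim k$, and equal in- and out-degrees that are all $\lesssim1$, then*
$$\bigl|\mathcal Lf_B(M^S)-\mathcal Lf_B(M)+\Lambda_MB(S)\bigr|\lesssim\lambda k^{-1/2}\sum_{(u,v)\in S}N_{uv}.\tag{3}$$

*Proof.* Condition on the side of $X_0$.

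(a) Consider coincidences $X_s=X_t$ with $s<t\le T_0$. The expected number with $t-s<\Delta$, or with a time within $\Delta$ of a time of another coincidence, is $\tilde O(1/k)$. By (2) and the method of moments, the pairs $(s,t)$ are asymptotically Poisson on the scale $k$, with intensity $\frac14\sum\nu(v)^2$ per unit area.

Thus $\mathbb P(T>t)=\exp(-t^2\sum\nu(v)^2/8)+o(1)$, and $\tau/T$ is asymptotically uniform and independent of $T$. Lemma 1(b) gives convergence of the mean.

(c) Let $K'$ be the kernel of $M^S$, which is weakly spread, and let $\nu_t'$ be the law at time $t$ of its walk. Consider the sequence that follows $K'$ up to time $t$, conditioned on $X_t=u$, and follows $K$ from $X_{t+1}=v$. Let $F(u,v)$ be the value of $B(\gamma)\mathbf 1\{T\le T_0\}$ on this sequence. Replacing $K$ by $K'$ one step at a time gives
$$\mathcal Lf_B(M^S)-\mathcal Lf_B(M)=\sum_{t<T_0}\sum_{u,v}\nu'_t(u)(K'-K)(u,v)\,\mathbb EF(u,v).\tag{4}$$

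*Decoupling.* Call the times in $(t-\Delta,t]$ the left window and those in $[t+1,t+1+\Delta)$ the right window. All other times are *outside*. By (2), the law of the outside vertices does not depend on $(u,v)$.

Take independent $u'\sim\nu_t'$ and $v'\sim\nu$. Build the four sequences for $\{u,u'\}\times\{v,v'\}$ from one outside sequence, two left windows and two right windows. Let $I$ be the indicator that the first repeat among outside vertices occurs by time $T_0$ and that its two times enclose $t$. Put $p_t=\mathbb EI$.

A window is *bad* if, in one of the four sequences, one of its vertices is part of a coincidence by time $T_0$. Given $(u,v)$, any bounded number of other coordinates of a sequence have joint law at most $C$ times uniform. So each window is bad with probability $\tilde O(1/k)$. Both are bad with probability $\tilde O(1/n)$, since this needs either a coincidence between the windows or two coincidences at four distinct times.

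For a step $e$ with both ends outside, the same count gives
$$\mathbb E[B(e)^2;\text{ some window is bad}]\lesssim N_{uv}^2/k,\qquad\mathbb E[|B(e)|;\text{ both are bad}]\lesssim N_{uv}/n.$$
Each of the $O(\Delta)$ other steps has $\mathbb EB(e)^2\le CN_{uv}^2$.

Now consider $F(u,v)-F(u',v)-F(u,v')+F(u',v')$. If no window is bad, it equals $I$ times the same combination of values of $B$. If only one window is bad, the outside steps still cancel, because $(\tau,T)$ does not depend on the choice of the other window. We apply Cauchy–Schwarz to the remaining steps and obtain
$$\mathbb EF(u,v)=A_t(u)+g_t(v)+p_tB(u,v)+\tilde O(k^{-1/2}N_{uv})\tag{5}$$
for some function $A_t$, where
$$g_t(v)=\mathbb E\bigl[F(u',v)-F(u',v')-I\,(B(u',v)-B(u',v'))\bigr].$$

*Removing the dependence on $S$.* In the last expectation, outside steps cancel unless the right window is bad. So the variable has $L^1$ norm $\lesssim B_v^*$ and $L^2$ norm $\lesssim\sqrt kB_v^*$. The walks of $K$ and $K'$ up to time $T_0$ differ by $\tilde O(1/n)$ in total variation. Hence, within the error in (5), we may define $g_t$ and $p_t$ with $S=\varnothing$.

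Then $p_t=\mathbb P(\tau\le t<T)+\tilde O(1/k)$. So the sum of $p_t$ over either parity is $\mathbb EL/2+\tilde O(1)$. Telescoping $K'^\Delta-K^\Delta$ shows that $\nu'_t(u)=\nu(u)(1+\tilde O(1/n))$ for $t\ge\Delta$. The terms with $t<\Delta$ fit into the error in (3).

Insert (5) in (4). The terms $A_t(u)$ vanish because the rows of $K'-K$ sum to zero. This gives (3) with $g_v=(2/\mathbb EL)\sum_tg_t(v)$, averaged over the side of $X_0$.

*The bound on $g$.* On the arcs of $M$ write $B(a,b)=KB(a)+D(a,b)$, so that the values of $D$ along the walk are martingale differences. The step at time $t$ contributes $\tilde O(k^{-1/2}B_v^*)$ to $g_t(v)$. By the $L^1$ estimate above, the terms $KB$ contribute $\tilde O(|KB(v)|+\|KB\|)$.

The window terms of $D$ contribute $\tilde O(k^{-1/2}B^*_v)$, plus the mean of $I$ times the difference of the two right-window sums. That mean is negligible. Indeed, given the outside sequence, steps in the first half of the window have mean zero by (2), and steps in the second half have a law independent of $v$.

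Let $Z$ be the largest absolute sum of $D$ over the outside steps of a time interval. Doob's inequality gives $\mathbb EZ^2\lesssim k\|B\|^2$. Given the outside sequence, the right window is bad with probability at most $\tilde O(1/k)+\mathbf 1\{v\text{ occurs outside}\}$. So the outside terms of $D$ contribute at most
$$\tilde O(k^{-1/2}\|B\|)+2\,\mathbb E[Z;\ v\text{ occurs outside}].$$
By Cauchy–Schwarz, the mean square over $v$ of the last term is $\lesssim\mathbb EZ^2/n\lesssim\|B\|^2/k$.

(b) Use the same four sequences with $S=\varnothing$ and $F=\mathbf 1\{\tau\le t<T\le T_0\}$. The double difference vanishes unless both windows are bad. So $\mathbb EF(u,v)-p_t$ is a function of $u$ plus a function of $v$, each $\tilde O(1/k)$, with error $\tilde O(1/n)$. Multiply by $\mathbb P(X_t=u)/o_u$ and sum over $t$, using (2) for $t\ge\Delta$. ∎

### A.3 Burn-in

Put $\omega=e^{-\sqrt{\log n}}$. Divide each side into $O(1/\omega)$ *classes*, on each of which $x_v/\lambda$ varies by at most $\omega$. For a class $A$ put $\xi_{uA}=\sum_{v\in A}\xi_{uv}$. We call $M$ *good* if it is spread and
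$$\|\xi\|_{\rm op}\le\omega^3n,\qquad\sum_A\xi_{uA}^2/|A|\le C_0\,\omega n\quad\text{for all }u,\tag{6}$$
where $C_0$ is a large constant.

For spread $M$ put $\phi_u=y_u/x_u\asymp1$, and let $\bar\phi$ be the mean of $\phi$ over $V$. Lemma 2(b) gives
$$\mathcal L\xi_{uv}=-(y_u+y_v)\xi_{uv}+\kappa_{uv}(\phi_v-\phi_u)+\tilde O(\lambda/k).\tag{7}$$
Stationarity of $\nu$ reads $\sum_v\kappa_{uv}(\phi_v-\phi_u)=\sum_vy_v\xi_{uv}$. Multiplying by $\phi_u-\bar\phi$ and summing gives
$$\sum_u(\phi_u-\bar\phi)^2\le C\|\xi\|_{\rm op}^2/n.\tag{8}$$
For good $M$, (6) implies $|\sum_vx_v\xi_{uv}|\le C\lambda n\sqrt\omega$. The stationarity equation at $u$ then gives the first statement below. The second follows from it, Lemma 2(a) and (1):
$$\max_u|\phi_u-\bar\phi|\le C\sqrt\omega,\qquad\bar\phi=1+o(1).\tag{9}$$

We use Freedman's (1975) inequality. If a martingale $N$ starts at zero and has jumps at most $a$, then $\mathbb P(|N_t|\ge s,\ \langle N\rangle_t\le v)\le2e^{-s^2/(2v+2as)}$. Also, the chain jumps at rate one. So a set of states with negligible probability at each time is avoided throughout any interval of polynomial length, up to negligible probability.

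**Lemma 3.** *There is $t_b=O(\lambda^{-1}\sqrt{\log n})$ such that, for every initial state and every $t\ge t_b$, $M_t$ is good except with negligible probability.*

*Proof.* *First stage.* Let $Z$ count the common out-neighbours of rows $i$ and $i'$. At least $cn-Z-1$ columns $j$ satisfy $i\to j\to i'$. By Lemma 1(d,e), each of them becomes a common out-neighbour at rate at least $c\lambda$. Hence $\mathcal LZ\ge c\lambda n-C\lambda Z$.

The jumps of $Z$ are bounded and occur at rate $O(\lambda n)$. Variation of constants and Freedman's inequality show that $Z\ge\eta n$ after time $C/\lambda$, for a suitable $\eta$.

*Second stage.* Restart the clock, and consider times $t=O(\lambda^{-1}\sqrt{\log n})$. Let $Y_u(t)=\int_0^ty_u$, let $N_{uv}$ now denote the martingale part of $\xi_{uv}$, and put
$$\zeta_{uv}(t)=e^{-Y_u(t)-Y_v(t)}\int_0^te^{Y_u+Y_v}\,dN_{uv}.$$
Test the integral against two sign vectors, after discarding loops longer than $T_0$. The resulting martingale has jumps at most $n^{1/2+o(1)}$ and quadratic variation at most $n^{5/2+o(1)}$. A union bound over the sign vectors gives $\|\zeta\|_{\infty\to1}\le n^{1.9}$.

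The matrix $\tilde\xi=\xi-\zeta$ is continuous in time. Its derivative is the right side of (7) with $\tilde\xi$ in place of $\xi$. Put $Q=\sum(\lambda/\kappa_{uv})\tilde\xi_{uv}^2$. Since $\sum_{u,v}\xi_{uv}(\phi_v-\phi_u)=0$, we get $Q'\le-c\lambda Q+C\lambda n^{1.9}$.

After time $O(\lambda^{-1}\sqrt{\log n})$ we therefore have $\|\xi\|_{\infty\to1}\le\omega^7n^2$. The entries of $\xi$ are bounded, so interpolation gives $\|\xi\|^2_{\rm op}\le C\|\xi\|_{\infty\to1}$. This proves the first part of (6).

*Third stage.* Let $x_A$ and $\kappa_{uA}$ be the values of $x_v$ and $\kappa_{uv}$ at a fixed $v\in A$. Summing (7) over $A$ gives
$$\mathcal L\xi_{uA}=-(y_u+\bar\phi x_A)\xi_{uA}+|A|\kappa_{uA}(\bar\phi-\phi_u)+O(\lambda)\Bigl(1+\omega|A|+\sum_{v\in A}|\phi_v-\bar\phi|\Bigr).$$
Put $W_u=\sum_A\lambda\xi_{uA}^2/(|A|\kappa_{uA})$. The middle term does not contribute to $\mathcal LW_u$, because $\sum_A\xi_{uA}=0$. The squared jumps contribute $O(\lambda/\omega)$. With (8), we obtain $\mathcal LW_u\le-c\lambda W_u+C\lambda\omega n$.

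The jumps of $W_u$ are bounded and occur at rate $O(\lambda n)$. The argument of the first stage now gives the second part of (6). The Markov property extends the conclusion to all later times. ∎

### A.4 A contracting norm

The term involving $g$ in $\Lambda_M$ need not be small. However, it maps almost into a subspace on which it almost vanishes. We give that subspace a small weight.

**Lemma 4.** *There is an inner product $(\cdot,\cdot)$ on $\mathcal H_0$, independent of $M$, whose norm satisfies $\omega^{1/4}\|B\|\le|B|\le\|B\|$, and such that for good $M$*
$$(B,\Pi_0\Lambda_MB)\ge(1-o(1))\lambda_*|B|^2.$$

*Proof.* Call a class *large* if it has at least $\omega^2n$ vertices. The other classes contain $O(\omega n)$ vertices in total.

Let $\mathcal V\subset\mathcal H$ consist of the functions $B(i,j)=h(i,j)+h'(i,j)$ of the following form. Each $h(i,\cdot)$ is constant on every large column class and zero elsewhere, and each $h'(\cdot,j)$ has the same property for row classes. Let $\Pi$ be the orthogonal projection onto $\mathcal V$.

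Averaging over row classes commutes with averaging over column classes, so we can choose $\|h\|+\|h'\|\le C\|B\|$. A forbidden diagonal does not affect this, because it carries only a fraction $O(1/(\omega^2n))$ of the squared norms of $h$ and $h'$.

Replace $1$ and $x_v$ by functions that are constant on large classes and zero elsewhere. This shows that $g_v-g_u$ and $(x_ug_v-x_vg_u)/\lambda$ are within $C\sqrt\omega\|g\|$ of $\mathcal V$. Let $X$ denote multiplication by $x_u+x_v$. Both $\Pi_0$ and $X/\lambda$ map unit vectors of $\mathcal V$ to within $C\sqrt\omega$ of $\mathcal V$. They are self-adjoint, so their commutators with $\Pi$ have norm $O(\sqrt\omega)$. Thus
$$\bar\Lambda=\Pi_0X\Pi_0+\lambda_*(1-\Pi_0)$$
satisfies $\bar\Lambda\ge\lambda_*$ and $\|[\bar\Lambda,\Pi]\|\le C\lambda\sqrt\omega$.

Put $A=1-\Pi+\omega^{1/4}\Pi$ and $|B|=\|AB\|$. Then $(B,\bar\Lambda B)\ge(\lambda_*-C\lambda\omega^{1/4})|B|^2$ on $\mathcal H_0$.

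For $B\in\mathcal H_0$ we have $KB(u)=o_u^{-1}\sum_v\xi_{uv}B(u,v)$. The right side defines a bounded operator on $\mathcal H$, whose norm on $\mathcal V$ is $O(\sqrt\omega)$. To see this for rows $u$, apply the second bound in (6) to $h$. Apply the first bound to $h'$, one large row class at a time. Columns are treated symmetrically.

Therefore $\|KB\|\le C|B|$, and Lemma 2(c) gives $\|g\|\lesssim|B|$. By (9), $\Pi_0\Lambda_MB-\bar\phi\bar\Lambda B$ is an element of $\mathcal V$ of norm $\lesssim\lambda|B|$, plus an error of norm $\lesssim\lambda\sqrt\omega\|B\|$. Its $|\cdot|$-norm is thus $\lesssim\lambda\omega^{1/4}|B|=o(\lambda)|B|$. ∎

### A.5 Probes and least-squares gradients

A *circuit* is a closed walk without repeated arcs, taken up to rotation. A *probe* $S$ of $M$ is a nonempty set of arc-disjoint circuits. Write $r(S)$ for their number and $|S|$ for their total length. Define the measures
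$$q(S)=k^{1-r(S)}e^{-|S|/T_0}w(S),\qquad\varrho(S)=q(S)\,|S|/k.$$
The circuits of length $\ell$ have total weight at most $C/\ell$, so $q$ has mass $\lesssim1$. Outside negligible weight, $|S|\lesssim k$. Each step then repeats a vertex with probability $\tilde O(1/k)$. So we may assume that $S$ has $\lesssim1$ circuits, $\lesssim1$ self-intersections, and $\lesssim1$ intersections with an independent loop. By Lemma 1(c), $P(M,\cdot)\lesssim\varrho\lesssim q$.

We use two measures $\mu_i$ with length scales $J_i$:

- $J_1=\sqrt k$, and $\mu_1$ is $w$ restricted to cycles with length in $[J_1,2J_1]$;
- $J_2=k$, and $\mu_2=q$.

We omit the index when a statement holds for both, and write $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm. By Lemma 1, $\mu(S\ni e)$ equals $J/n^2$ up to logarithms. Moreover $\mu(S\ni e,e')\lesssim J/n^3$ if the two arcs are head to tail, and $\mu(S\ni e,e')\lesssim J^2/n^4$ otherwise.

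**Lemma 5.** *Let $M$ be weakly spread. Let $a=a_M(B)$ be the mean of $B$ on one step of the stationary walk, so that $|a|\le C\|B\|$.*

*(a) A stationary walk $\alpha$ of length $\ell$ satisfies $\mathbb E(B(\alpha)-a\ell)^2\le C\ell\|B\|^2$. The sum of $w(S)(B(S)-a\ell)^2$ over circuits of length $\ell$ is at most $C\|B\|^2$.*

*(b) If $B\in\mathcal H_0$ and $\ell\in[C,ck]$ is even, the sum of $w(S)B(S)^2$ over cycles of length $\ell$ is at least $c(\|B\|^2+\ell a^2)$.*

*Proof.* By Lemma 1(a), the equation $(I-K)b=KB-a$ has a solution with $\|b\|\le C\|B\|$. Along the walk, the values of $D(u,v)=B(u,v)+b_v-b_u-a$ are martingale differences. Let $s^2\le C\|B\|^2$ be their stationary variance. This gives the first claim.

On a closed walk, $B(S)=a\ell+D(S)$. Under the weights $w$ on rooted closed walks, any $\ell-1$ consecutive steps have law at most $C$ times the stationary law. Dividing by the $\ell$ choices of root proves (a).

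By (2), the first $\ell-C$ steps also have law at least $c$ times the stationary law. So the sum of $wB^2$ over rooted closed walks is at least $c(\ell s^2+\ell^2a^2)-Cs^2$.

A closed walk with a repeated vertex splits into two closed walks at that vertex. Apply the upper bound to one of them and $K^t\le C/n$ to the other. Such walks contribute at most $C(\ell^2/n)(\ell s^2+\ell^2a^2)$, which can be absorbed. Finally, $B\in\mathcal H_0$ has the least norm among its translates by potential differences, so $\|B\|\le C(s+|a|)$. ∎

In particular, for $B\in\mathcal H_0$,
$$\|B\|_\mu^2\gtrsim J\|B\|^2+J^2a^2,\qquad\mathbb EB(\gamma)^2\gtrsim k\|B\|^2,\qquad\sum_Sq(S)\bigl(B(S)-a|S|\bigr)^2\lesssim k\|B\|^2.\tag{10}$$
We define the *gradient* $G_i(f,M)$ to be the element $G\in\mathcal H_0$ that minimizes
$$\sum_S\mu_i(S)\bigl(f(M^S)-f(M)-G(S)\bigr)^2.$$
It is linear in $f$, and $G_i(f_B,M)=\Pi_0B$.

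A probe and a loop commute unless they use a common cell. A probe of $M$ that shares an arc with $\gamma$ is *lost* when $\gamma$ is reversed. A probe of $M^\gamma$ that contains a reversed arc of $\gamma$ is *new*. Put
$$[\![h]\!]=\sum_\gamma P(M,\gamma)\sum_{e\in\gamma}\sum_S\mu(S)\,h(\gamma,e,S),$$
where $S$ runs over lost probes containing $e$ and new probes containing $\bar e$. Let $S^-$ be $S$ without that arc. Note that $[\![1]\!]\lesssim J\lambda$. A prime on a sum restricts it to arc-disjoint $S$ and $\gamma$ in $M$.

**Lemma 6.** *Let $M$ be spread.*

*(a) Reverse a probe and a Snake loop in succession, in either order, with weights $\mu$ and $P$. Count each pair once for every cell that both use. Then the net result can be represented by a probe $W$ of $M$, or is empty, and each $W$ receives weight $\lesssim J\lambda\varrho(W)$.*

*(b) $\sum'_\gamma\bigl(P(M^S,\gamma)-P(M,\gamma)\bigr)^2/P(M,\gamma)\lesssim(|S|\lambda)^2$.*

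*(c) For fixed $B\in\mathcal H_0$, $\ [\![B(e)^2+B(S^-)^2]\!]\lesssim J\lambda\|B\|_\mu^2$.*

*(d) For $B_\gamma\in\mathcal H_0$ depending on $\gamma$, $\ [\![B_\gamma(S^-)^2]\!]\lesssim J^2k\lambda\,\mathbb E\|B_\gamma\|^2$.*

*Proof.* (a) A collection of circuits pairs incoming with outgoing arcs at every vertex. Cancel the pairs $e,\bar e$ one at a time, beginning with the counted cell. At each endpoint, either the two cancelled arcs were paired with each other, or we pair their former partners. The final collection is $W$.

To undo a cancellation, we choose at each endpoint either an existing pairing to cut, or no pairing. The weight $w$ gains a factor $O(n^{-2})$. There are three cases.

- With two cuts there are $\tilde O(k^2)$ choices, and the number of circuits changes by one.
- With one cut there are $\tilde O(kn)$ choices, and that number is unchanged.
- With no cut there are $O(n^2)$ choices, and that number increases by one.

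In each case the total of $k^{1-r}w$ is multiplied by $\tilde O(1/k)$.

The first cancellation merges $\gamma$ with a circuit of $S$. If $b$ further cancellations follow it, it can be undone in $\lesssim(|W|+2b)J$ ways. Also $P(\cdot,\gamma)\lesssim w(\gamma)$ and $|W|\le|S|+T_0$. Summing over $b$ gives weight $\lesssim J|W|n^{-2}q(W)=J\lambda\varrho(W)$.

(b) In the sum in the proof of Lemma 1(c), only walks that use a cell of $S$ before reaching $\gamma$ are affected. Let $N$ be the number of visits of $S$ to $\gamma$. Treating the last step separately, these walks have total probability $\lesssim|\gamma|k^2|S|/n^3+Nk/n^2$. The relative change in $P(\cdot,\gamma)$ is therefore $\lesssim|S|\lambda+N/(n|\gamma|)$. Now use $N\lesssim|\gamma|$ and $\mathbb E[\mathbf 1\{v\in\gamma\}/|\gamma|]\lesssim1/n$.

(c) For lost probes, this follows from $\mathbb P(e\in\gamma)\le C\lambda$ and $\mu(S\ni e)\lesssim J/n^2$.

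Suppose that a new probe contains exactly one reversed arc. For each of the $\tilde O(J)$ possible lengths, the rest of its circuit is a walk in $M$ with weight at most $C\lambda$ times the stationary law. Lemma 5(a) and (10) bound this walk and the other circuits. Each $e$ has weight $\lesssim J\lambda/n^2$.

By Lemma 1(e), each further reversed arc costs a factor $\tilde O(J/n)$. Probes with several reversed arcs thus have weight $\lesssim J\lambda\cdot J/n$. Prescribing the arc at any one position costs a further factor $O(n^{-2})$. Cauchy–Schwarz over positions bounds their contribution by $\tilde O(J\lambda\cdot J^3\|B\|^2/n)$. This suffices because $J^2\le n$.

(d) Use $B_\gamma(S^-)^2\lesssim J\sum_{e'\in S^-}B_\gamma(e')^2$ and the bounds on $\mu(S\ni e,e')$. Each $e'$ is head to tail with at most two arcs of $\gamma$ or of its reverse. For fixed $\gamma$, the sum is $\lesssim J(kJ^2/n^2+J/n)\|B_\gamma\|^2$. ∎

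### A.6 Second differences control the residual

Fix a spread state $M$ and a function $f$ with $|f|\le1$. Write $G_i=G_i(f,M)$, and define
$$\Phi(S)=f(M^S)-f(M)-G_2(S),\qquad H(S,\gamma)=\Phi(S\cup\gamma)-\Phi(S)-\Phi(\gamma).$$
Subtracting a linear function from $\Phi$ does not change $H$. Put $\nabla_\gamma G_i=G_i(f,M^\gamma)-G_i$ and $V_i=\mathbb E\|\nabla_\gamma G_i\|^2$. Finally, put
$$h^2={\sum}'q(S)P(M,\gamma)\bigl(H(S,\gamma)-\nabla_\gamma G_2(S)\bigr)^2,\qquad\sigma^2=V_2+h^2/k,\qquad\rho=k\sigma.$$

Let $a(\gamma)=a_M(\nabla_\gamma G_2)$ and $\tilde H=H-a(\gamma)|S|$. By (10),
$${\sum}'qP\tilde H^2\lesssim\rho^2/k,\qquad\mathbb Ea(\gamma)^2\lesssim\rho^2/k^2,\qquad{\sum}'qPH^2\lesssim\rho^2.\tag{11}$$

**Lemma 7.** $\|\Phi\|_\varrho+\|\Phi\|_{\mu_1}\lesssim\rho$.

*Proof.* Let $L_0$ be an even integer nearest to $k/\log^2n$. A *quadruple* consists of paths $\alpha,\alpha'$ from $u$ to $v$ and paths $\beta,\beta'$ from $v$ to $u$, all simple and internally disjoint. Splitting their union into two cycles in both ways gives
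$$\Phi(\alpha\beta)+\Phi(\alpha'\beta')-\Phi(\alpha\beta')-\Phi(\alpha'\beta)=H(\alpha\beta',\alpha'\beta)-H(\alpha\beta,\alpha'\beta').\tag{12}$$
A pair of cycles arises from boundedly many quadruples. Sum over the quadruples with total length at most $2T_0$ and $|\alpha'\beta'|\ge L_0$. Then (11) and Lemma 1(c) give
$$\sum w(\alpha\beta)w(\alpha'\beta')\,\tilde H(\alpha\beta,\alpha'\beta')^2\lesssim\rho^2/k.\tag{13}$$
The same sum with $H$ is $\lesssim\rho^2$.

We apply these bounds to four independent bridges. Suppose that the pair of endpoints has probabilities $O(n^{-2})$ and the four lengths have joint probabilities $O(L_0^{-4})$. Then each quadruple has probability $\lesssim$ its weight.

**Step 1: on cycles of length about $L_0$, $\Phi$ is linear up to a function of the length.** Choose a uniform even $\ell\in[L_0,100L_0]$. Choose a closed walk $S=(X_0,\dots,X_\ell)$ with probability proportional to $w$. On the event that $S$ is simple, fit $\Phi(S)$ by $D(S)+\psi(\ell)$ in least squares, with $D\in\mathcal H$ and $\psi$ arbitrary. Let $\Psi$ be the residual, set to zero on walks that are not simple. Put $E=\mathbb E\Psi^2$. We claim that $E\lesssim\rho^2$.

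Write $S=\pi\beta$, where $\pi$ consists of the first $\Delta$ steps. By optimality and rotation invariance, $\Psi$ has mean zero given $\ell$ and the side of $X_0$. Given these, $S$ contains $cL_0/\Delta$ independent windows of length $\Delta$. Bessel's inequality gives
$$\mathbb E\bigl(\mathbb E[\Psi\mid\ell,\pi]\bigr)^2\le C\Delta E/L_0.\tag{14}$$
Let $\pi'$ be an independent bridge with the endpoints and length of $\pi$. Put
$$Z_\beta=\Psi(\pi\beta)-\Psi(\pi'\beta),\qquad d=\mathbb E[Z_\beta\mid\pi,\pi'],\qquad E'=\mathbb E(Z_\beta-d)^2.$$
By (14), $\mathbb Ed^2\le C\Delta E/L_0$. Also $2E'=\mathbb E(Z_\beta-Z_{\tilde\beta})^2$, where $\tilde\beta$ is a conditionally independent copy of $\beta$.

We pass from $\beta$ to $\tilde\beta$ in two moves. Let $\beta_1$ be an initial part of $\beta$ and $\tilde\beta_2$ a final part of $\tilde\beta$, with independent uniform lengths in $[L_0/4,L_0/3]$. Join them by a bridge, so that the total length is a fresh copy of $|\beta|$. By (2), the resulting walk $\beta^*$ has the law of $\beta$. The two moves $\beta\to\beta^*$ and $\beta^*\to\tilde\beta$ are symmetric, so we treat the first.

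Write $\beta=\beta_1\beta_2$ and $\beta^*=\beta_1\beta_2^*$. Add a bridge $\alpha''$ with the endpoints of $\pi\beta_1$ and uniform length in $[L_0,2L_0]$. Suppose first that no vertices coincide, apart from the prescribed endpoints. Apply (12) to $(\pi\beta_1,\alpha'';\beta_2,\beta_2^*)$ and to $(\pi'\beta_1,\alpha'';\beta_2,\beta_2^*)$, and subtract.

The terms $D$ cancel. The terms $\psi$ and $a(\gamma)|S|$ cancel because $|\pi|=|\pi'|$. So $Z_\beta-Z_{\beta^*}$ is a signed sum of four values of $\tilde H$, and (13) applies.

There are two exceptional events.

- An interior vertex of $\pi$ or $\pi'$ is part of a coincidence. Given any one of the four closed walks, assumed simple, this has probability at most $C\Delta L_0/n$.
- There is a coincidence among $\beta$, $\beta_2^*$ and $\alpha''$. Given $\pi,\pi',\beta$ with $Z_\beta\ne0$, this has probability at most $CL_0^2/n$. The same holds with $\beta^*$ in place of $\beta$.

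Therefore $E'\le\tilde O(\rho^2/k)+C\Delta(L_0/n)E+C(L_0^2/n)(E'+\mathbb Ed^2)$, and so
$$E'\le\tilde O(\rho^2/k)+C\Delta(L_0/n)E.\tag{15}$$

Now reveal $\ell,X_0,X_1,\dots$ in order. Let $t\le\ell-\Delta$. By (2), the increment of the Doob martingale of $\Psi$ at step $t+1$ is the conditional mean of the change in $\Psi$ when the window $[t,t+\Delta]$ is resampled.

For $t\le\ell-2\Delta$, replace this change by $d$. The conditional mean becomes a function $D'(X_t,X_{t+1})$ that does not depend on $t$, $\ell$ or $X_0$, and that has mean zero given $X_t$. The replacement errors are martingale differences, so their sum has second moment at most $100L_0E'$.

The initial term of the martingale is bounded by (14). The last $2\Delta$ steps contribute $\tilde O(E'+\mathbb Ed^2)$ in mean square, again by resampling windows. Since $\Psi$ is a least-squares residual,
$$E\le\mathbb E\bigl(\Psi-D'(S)\bigr)^2\le CL_0E'+\tilde O(E/L_0).$$
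Insert (15). As $\Delta L_0^2/n\to0$, this proves $E\lesssim\rho^2$.

**Step 2: $\psi$ is nearly affine.** Take four bridges between two uniformly random rows, with independent uniform even lengths in $[L_0,50L_0]$. Given the lengths, they form a quadruple with probability at least $1/2$. Write $\partial_s\psi(x)=\psi(x+s)-\psi(x)$. By (12) and Step 1, $\partial_s\partial_t\psi(x)$ has mean square $\lesssim\rho^2$ over even $x\in[5L_0,80L_0]$ and even $s,t\in[0,2L_0]$.

Let $A$ be the average of the shifts by $0,2,\dots,L_0-2$. Averaging over $s,t$ shows that $(I-A^2)^2\psi$ has mean square $\lesssim\rho^2$. So does $\partial_{L_0}^2\psi$, as we see by splitting $L_0=s+(L_0-s)$ at random.

Since $\partial_2^2A^2=(2/L_0)^2\partial_{L_0}^2$, summing twice shows that $A^2\psi$ is uniformly within $\tilde O(\rho)$ of an affine function. Finally $\psi=(I-A^2)^2\psi+2A^2\psi-A^4\psi$. Thus $\psi$ is affine on $[10L_0,60L_0]$ up to mean square error $\tilde O(\rho^2)$. Length is a linear function of a cycle, so we absorb the slope into $D$. Call the intercept $\psi_0$, and put $\Phi'=\Phi-D$.

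**Step 3: the intercept is small.** Take three random rows and a bridge for each ordered pair, with uniform lengths in $[10L_0,11L_0]$. Condition the six bridges to be simple and internally disjoint. Their union splits into two cycles $C_1,C_2$ through all three rows. It also splits into three cycles $\gamma_1,\gamma_2,\gamma_3$ through two rows each. Hence
$$\Phi'(C_1)+\Phi'(C_2)+H(C_1,C_2)=\sum_{i=1}^3\Phi'(\gamma_i)+H(\gamma_1,\gamma_2)+H(\gamma_1\cup\gamma_2,\gamma_3).$$
Here $\gamma_1\cup\gamma_2$ is a single circuit. Every cycle and every pair in this identity has probability $\lesssim$ its weight. So $|3\psi_0-2\psi_0|\lesssim\rho$. Consequently $\sum w\Phi'^2\lesssim\rho^2$ over the cycles with length in $[10L_0,60L_0]$.

**Step 4: cycles of other lengths.** Give weight $w$ to the cycles with length in $(0.9\ell,\ell]$, where $\ell\le T_0$. Cut such a cycle at random into $\alpha\beta$, with each part at least a third of it. Add bridges $\alpha',\beta'$ with uniform lengths in $[10L_0,11L_0]$, conditioned to complete a quadruple. This event has probability at least $1/2$, because $L_0T_0/n\to0$.

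Each of $\alpha\beta'$, $\alpha'\beta$ and $\alpha'\beta'$ then has weight at most $Cw$. For example, a given cycle can be split as $\alpha\beta'$ in $O(\ell L_0)$ ways. The sum over $\beta$ gives $O(\ell/n)$, the cut has probability $O(\ell^{-2})$, and $\beta'$ has probability $O(nw(\beta')/L_0)$.

The quadruple has weight $\lesssim(k/\ell)^2w$. So the terms $\tilde H$ in (12) contribute $\lesssim k\rho^2/\ell^2$. The terms $a(\gamma)|S|$ contribute $\lesssim\rho^2$, by the bound $Cw$ just proved.

For $\ell\ge60L_0$, the three new cycles have lengths in $[10L_0,0.9\ell]$. We iterate $O(\log\log n)$ times and lose a constant factor each time. This gives $\sum w\Phi'^2\lesssim\rho^2$ over lengths in $[10L_0,T_0]$.

For $\ell\le10L_0$, one application gives the bound $\tilde O((1+k/\ell^2)\rho^2)$ for lengths in $(0.9\ell,\ell]$. Together these yield
$$\|\Phi'\|_{\mu_1}^2+\sum_{\text{cycles }\gamma}w(\gamma)\frac{|\gamma|}k\Phi'(\gamma)^2\lesssim\rho^2.\tag{16}$$

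**Step 5: general probes.** Give each circuit of $S$ a uniform root. Erase loops in chronological order, one circuit after another. Let $\gamma_i$ be the $i$-th erased cycle and $S_i$ what remains after it. With $H(\varnothing,\cdot)=0$,
$$\Phi'(S)=\sum_i\bigl(\Phi'(\gamma_i)+H(S_i,\gamma_i)\bigr),$$
and there are $\lesssim1$ terms.

We use the usual decomposition of a walk along its loop erasure (Lawler and Limic, 2010). To recover the current circuit from $(S_i,\gamma_i)$, choose the root and the place where $\gamma_i$ is attached. These determine the loop-erased path at the moment when $\gamma_i$ closes. At each vertex of that path, insert a possibly empty closed walk that avoids the $s$ preceding vertices. By Lemma 1(b), these insertions, with their exponential factors, have total weight at most
$$\prod_{s\lesssim k}\bigl(1+C\min\{T_0/n,\,1/s\}\bigr)\lesssim1.$$
There are $\lesssim1$ places of attachment, and the number of roots is offset by the probability of the root. Circuits erased earlier have total weight $O(1)$. So under $\varrho$, a pair $(S_i,\gamma_i)$ with $S_i\ne\varnothing$ has weight
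$$\lesssim q(S_i)w(\gamma_i)\lesssim k\,q(S_i)P(M,\gamma_i).$$

Under $\varrho$, a rooted circuit of length $\ell$ has weight $\lesssim e^{-\ell/T_0}w/k$. The rooted closed walks through a given vertex have total weight $\lesssim1$, with the exponential factor. So $\gamma_i$ alone has weight $\lesssim w(\gamma_i)|\gamma_i|/k$. Splitting $H=\tilde H+a(\gamma)|S|$ and using (11) and (16), we get $\|\Phi'\|_\varrho\lesssim\rho$.

It remains to remove $D$, which we may take in $\mathcal H_0$. Since $\Phi$ is $q$-orthogonal to $D$,
$$\|D\|_q^2=-\langle\Phi',D\rangle_q\le\|\Phi'\|_\varrho\Bigl(\sum_Sq(S)\frac k{|S|}D(S)^2\Bigr)^{1/2}.$$
By Lemma 5(a) and (10), the last sum is $\lesssim k\|D\|^2+k^2a_M(D)^2\lesssim\|D\|_q^2$. So $\|D\|_q\lesssim\rho$. The lemma follows because $\varrho,\mu_1\lesssim q$. ∎

Put $R^2=\|\Phi\|_q^2$. Lemma 7 and (10) give
$$R^2\lesssim k^3\sigma^2,\qquad\|G_1-G_2\|_{\mu_1}\lesssim k\sigma,\qquad\|G_1-G_2\|\lesssim k^{3/4}\sigma.\tag{17}$$

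### A.7 The curvature inequality

We keep the notation of Section A.6. Write $f=f_{G_2}+f_1+\text{constant}$, where $f_1(M^W)=\Phi(W)$.

**Lemma 8.** *For $i=1,2$,*
$$\bigl\|G_i(Pf,M)-\mathbb EG_i(f,M^\gamma)+\Pi_0\Lambda_MG_2\bigr\|\lesssim(J_i/k)^{1/2}\Bigl(\lambda\|G_2\|+\lambda^{1/2}\sigma+\lambda^{1/2}V_i^{1/2}\Bigr).$$

*Proof.* Let $Z(S)$ be the expression inside the absolute value in (3), with $B=G_2$. Since $\mu(S\ni e)\lesssim J/n^2$,
$$\|Z\|_\mu\lesssim\lambda k^{-1/2}J\|G_2\|.\tag{18}$$
By (10), the linear part $f_{G_2}$ contributes $-\Pi_0\Lambda_MG_2$ and an error $\lesssim(J/k)^{1/2}\lambda\|G_2\|$.

For $f_1$, put $B_\gamma=G_i(f_1,M^\gamma)=(G_i-G_2)+\nabla_\gamma G_i$, and $Y=\rho+(JkV_i)^{1/2}$. By Lemma 6(c,d) and (17),
$$[\![B_\gamma(S^-)^2]\!]\lesssim J\lambda Y^2.$$
For $e\in\gamma$, the normal equation at $M^\gamma$ for the arc $\bar e$ is
$$\mu(S\ni\bar e)\,B_\gamma(\bar e)=\sum_{S\ni\bar e}\mu(S)\bigl(\Phi(W)-\Phi(\gamma)-B_\gamma(S^-)\bigr),$$
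where $W$ is the net result of $\gamma$ and $S$. Apply Cauchy–Schwarz, Lemma 6(a) and Lemma 7. The masses $\mu(S\ni e)$ and $\mu(S\ni\bar e)$ agree up to logarithms, so we obtain $[\![B_\gamma(e)^2]\!]\lesssim J\lambda Y^2$. Hence $[\![B_\gamma(S)^2]\!]\lesssim J\lambda Y^2$.

Fix $B\in\mathcal H_0$ with $\|B\|_\mu=1$. By the normal equations at $M$,
$$\bigl\langle B,\ G_i(Pf_1,M)-\mathbb EB_\gamma\bigr\rangle_\mu=\sum_S\mu(S)B(S)\bigl(Pf_1(M^S)-Pf_1(M)-\mathbb EB_\gamma(S)\bigr).$$
Subtract the normal equations at $M^\gamma$, tested against $B$ and averaged over $\gamma$. Four sums remain:
$$\begin{aligned}
&{\sum}'\mu(S)B(S)\bigl(P(M^S,\gamma)-P(M,\gamma)\bigr)\bigl(\Phi(S)+\Phi(\gamma)+H(S,\gamma)\bigr)\\
&+\sum_{\gamma\subset M^S,\ \gamma\not\subset M}\mu(S)P(M^S,\gamma)B(S)\Phi(W)\\
&-\sum_{S\text{ lost}}\mu(S)P(M,\gamma)B(S)\bigl(\Phi(\gamma)+B_\gamma(S)\bigr)\\
&-\sum_{S\text{ new}}\mu(S)P(M,\gamma)B(S)\bigl(\Phi(W)-\Phi(\gamma)-B_\gamma(S)\bigr).
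\end{aligned}$$
The first is $\lesssim J\lambda\rho$, by Lemma 6(b), Lemma 7 and (11).

In each of the other three, the weighted sum of $B(S)^2$ is $\lesssim J\lambda$, by Lemmas 1(d) and 6(c). The weighted sum of the square of the last factor is $\lesssim J\lambda Y^2$. So the total is $\lesssim J\lambda Y$. By (10),
$$\|G_i(Pf_1,M)-\mathbb EB_\gamma\|\lesssim J^{1/2}\lambda Y=\lambda^{1/2}\bigl((J/k)^{1/2}\sigma+(J/k)V_i^{1/2}\bigr).\qquad∎$$

For a family of quadratic forms $Q_M(f)$, define
$$\mathcal DQ=\mathbb EQ_{M^\gamma}(f)-Q_M(f)-2Q_M(f,\mathcal Lf).$$
The squared residual $R^2$ is such a form. So is the squared norm of $G_i$ in any fixed Hilbert norm, and for it
$$\mathcal D|G_i|^2=\mathbb E|\nabla_\gamma G_i|^2-2\bigl(G_i,\ G_i(Pf,M)-\mathbb EG_i(f,M^\gamma)\bigr).\tag{19}$$

**Lemma 9.** $\ \mathcal D(R^2/k)\ge h^2/k-\tilde O\bigl(\sigma V_2^{1/2}+k^{-1/2}\sigma^2+\lambda^{1/2}\sigma\|G_2\|\bigr)$.

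*Proof.* At $M^\gamma$, a probe disjoint from $\gamma$ has residual $\Phi(S)+H(S,\gamma)-\nabla_\gamma G_2(S)$. Drop the new probes, expand the square, and use that $\Phi$ is $q$-orthogonal to $\nabla_\gamma G_2$. This gives
$$\mathbb ER^2(M^\gamma)-R^2\ge h^2+2{\sum}'qP\,\Phi(S)H-\sum_{\rm lost}qP\,\Phi(S)^2+2\sum_{\rm lost}qP\,\Phi(S)\nabla_\gamma G_2(S).$$
The third term is $\lesssim k\lambda\|\Phi\|_\varrho^2\lesssim\sigma^2$ in absolute value. By Cauchy–Schwarz and (10), the fourth is $\lesssim k\sigma V_2^{1/2}$.

Next write $\mathcal Lf_1(M^S)-\mathcal Lf_1(M)=\sum'_\gamma P(M,\gamma)H(S,\gamma)+Z_1(S)$, where
$$\begin{aligned}Z_1(S)={}&{\sum_\gamma}'\bigl(P(M^S,\gamma)-P(M,\gamma)\bigr)\bigl(H+\Phi(\gamma)\bigr)\\&+\sum_{\gamma\not\subset M}P(M^S,\gamma)\bigl(\Phi(W)-\Phi(S)\bigr)-\sum_{\gamma\not\subset M^S}P(M,\gamma)\Phi(\gamma).\end{aligned}$$
Lemmas 6(a,b) and 7 give $\|Z_1\|_q\lesssim k\lambda\rho=\sigma/k$.

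The bilinear form of $R^2$ at $(f,\mathcal Lf)$ equals $\sum'qP\,\Phi(S)H+\langle\Phi,Z_1+Z\rangle_q$, because $\Phi$ is orthogonal to $\Lambda_MG_2$. So the sums involving $\Phi(S)H$ cancel in $\mathcal DR^2$. By (17) and (18),
$$|\langle\Phi,Z_1+Z\rangle_q|\lesssim k^{1/2}\sigma^2+\lambda k^2\sigma\|G_2\|.$$
Divide by $k$. ∎

With the norm of Lemma 4, define
$$\mathcal E_M(f)=|G_1|^2+k^{-1/8}\|G_2\|^2+k^{-1/6}R^2/k.$$
Set $\mathcal E_M=0$ if $M$ is not weakly spread. Put $\Gamma_M(f)=\mathbb E(f(M^\gamma)-f(M))^2$. From here on, $\lesssim$ and $\tilde O$ may also hide powers of $1/\omega=n^{o(1)}$.

**Proposition 1 (Curvature inequality).** *If $M$ is good and $|f|\le1$, then, up to negligible errors,*
$$\mathcal D\mathcal E\ge(2-o(1))\lambda_*\mathcal E+\tfrac12k^{-1/6}\sigma^2,\tag{20}$$
$$\mathcal E\lesssim\Gamma/k+k^2\sigma^2,\qquad(\mathcal Lf(M))^2\lesssim k^2\mathcal E+k^4\sigma^2.\tag{21}$$

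*Proof.* Combine (19) with Lemmas 4 and 8, (17), and $\|\Lambda_M\|\lesssim\lambda$. Since $(J_1/k)^{1/2}=k^{-1/4}$, we obtain
$$\begin{aligned}
\mathcal D|G_1|^2&\ge(2-o(1))\lambda_*|G_1|^2+\sqrt\omega\,V_1-\tilde O(k^{-1/4})\bigl(\lambda|G_1|^2+\sigma^2+V_1\bigr),\\
\mathcal D\|G_2\|^2&\ge V_2-\tilde O\bigl(\lambda\|G_2\|^2+\lambda^{1/2}\sigma\|G_2\|\bigr).
\end{aligned}$$
Add these and Lemma 9, with the weights in $\mathcal E$. The positive terms include $k^{-1/6}\sigma^2+\frac12k^{-1/8}V_2$. The mixed errors are bounded by
$$k^{-1/8}\lambda^{1/2}\sigma\|G_2\|\le k^{-1/5}\sigma^2+k^{-1/20}\lambda\|G_2\|^2,\qquad k^{-1/6}\sigma V_2^{1/2}\le k^{-3/16}\sigma^2+k^{-7/48}V_2.$$
By (17), $\lambda\|G_2\|^2\lesssim\lambda|G_1|^2+\sigma^2/k$ and $\lambda R^2/k\lesssim\sigma^2/k$. So every error is smaller, by a fixed power of $k$, than one of the positive terms. The same holds for $\lambda(\mathcal E-|G_1|^2)$. This proves (20).

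For (21), write $f(M^\gamma)-f(M)=G_2(\gamma)+\Phi(\gamma)$. By (10) and Lemma 7, $k\|G_2\|^2\lesssim\Gamma+k^2\sigma^2$ and $|\mathcal Lf(M)|\lesssim k\|G_2\|+k\sigma$. Now use (17). ∎

### A.8 The upper bound in continuous time

Fix an initial state $M_0$, a function $|f|\le1$, and a polynomially bounded time $t\ge t_b+3/\lambda$. Put $u_s=e^{s\mathcal L}f$. For $s\le t-t_b$, let $Y(s)$, $\bar\sigma^2(s)$ and $\bar\Gamma(s)$ be the expectations of $\mathcal E$, $\sigma^2$ and $\Gamma$ for the function $u_s$ at the state $M_{t-s}$. This state is good by Lemma 3. Since $Y'=-\mathbb E\,\mathcal D\mathcal E$, (20) gives
$$Y'\le-(2-o(1))\lambda_*Y-\tfrac12k^{-1/6}\bar\sigma^2.\tag{22}$$

We first need a starting bound. By (21) and (22),
$$Y'\le-k^{-5/2}Y+\tilde O(k^{-7/2})\bar\Gamma.$$
The integral of $\bar\Gamma$ is at most $\operatorname{Var}f(M_t)\le1$, and $Y(0)$ is polynomially bounded. Solving the differential inequality gives $\int_{1/\lambda}^{2/\lambda}Y\lesssim1/k$. Since $Y$ decreases, $Y(2/\lambda)\lesssim\lambda/k=n^{-2}$.

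Let $\mathcal I=[t-t_b-1/\lambda,\ t-t_b]$. As $e^{\lambda t_b}=n^{o(1)}$, (22) yields
$$\sup_{\mathcal I}Y+k^{-1/6}\int_{\mathcal I}\bar\sigma^2\le n^{-2+o(1)}e^{-(2-o(1))\lambda_*t}.$$
For every $s$ we have $\partial_tu_t(M_0)=\mathbb E\,\mathcal Lu_s(M_{t-s})$. Apply (21) and average over $s\in\mathcal I$. Up to a negligible error,
$$|\partial_tu_t(M_0)|\le\lambda\,n^{1+o(1)}e^{-(1-o(1))\lambda_*t}.\tag{23}$$

To integrate (23) we need only some polynomial bound on the relaxation time. For Snake, Nie et al. (2026, Theorem 8) show that the lazy chain has gap at least $1/(mn\max\{m,n\}^3)$.

For D-Snake we use the theorem of Erdős et al. (2022). It states that the chain of switches and directed-triangle reversals mixes in polynomial time on every P-stable class of directed degree sequences. P-stability means that changing two degrees by one multiplies the number of realizations by at most a polynomial.

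Tame sequences are P-stable. Indeed, a realization of a perturbed sequence has one vertex of $V$ with an extra out-arc and one with a missing out-arc. The proof of Lemma 1(a) still gives a path of bounded length from the first to the second. Reversing it defines an $n^{O(1)}$-to-one map into $\Sigma$. Switches and triangle reversals are D-Snake moves of probability $n^{-O(1)}$. So comparison of Dirichlet forms gives an inverse polynomial gap.

In both cases $u_{n^A}(M_0)-Uf$ is negligible for some constant $A$. Integrate (23) from $t$ to $n^A$. For every fixed $\alpha>0$ we obtain
$$\max_{M_0}\|e^{t\mathcal L}(M_0,\cdot)-U\|_{\rm TV}\to0\qquad\text{at }t=(1+\alpha)\lambda_*^{-1}\log n.\tag{24}$$
Next apply (23) to an eigenfunction for the spectral gap, normalized in the supremum norm. Take $t=A'\lambda_*^{-1}\log n$, with $A'$ an arbitrarily large constant. This gives $\operatorname{gap}(P)\ge(1-o(1))\lambda_*$.

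### A.9 The lower bound in continuous time

Let $M_0\sim U$. We use the following result of Barvinok (2010, Theorems 2.1 and 2.5, Lemma 2.3). A matrix of independent Bernoulli$(z_{ij})$ entries on the allowed cells lies in $\Sigma$ with probability at least $n^{-Cn}$, and it is uniform given that event.

Hoeffding's inequality and a net argument then show that $\|\xi\|_{\rm op}\lesssim\sqrt n$ under $U$, except with negligible probability. With Lemma 3, we may assume that $M_s$ is good and satisfies this bound for all $s\le n^2$. Put
$$\Theta(t)=\int_0^t\bar\phi(M_s)\,ds=(1+o(1))t,\qquad\Omega_t=\sum_{u,v}\xi_{uv}(0)\xi_{uv}(t).$$

**Lemma 10.** *For $t=O(\lambda^{-1}\log n)$, except with negligible probability,*
$$\Omega_t=\sum_{u,v}\xi_{uv}(0)^2e^{-(x_u+x_v)\Theta(t)}+\tilde O\bigl(n+n^{3/2}e^{-\lambda_*\Theta(t)}\bigr).$$

*Proof.* Write $\|\cdot\|_2$ for the unnormalized Euclidean norm. By (8), $\|\phi-\bar\phi\|_2\lesssim1$. Put $b_u=\phi_u(1+\theta_u)-\bar\phi$, $\ b'_v=\bar\phi\theta'_v$ and $d=b-b'$. All three have $\|\cdot\|_2\lesssim1$. Lemma 2(b) gives
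$$\begin{aligned}\mathcal L\xi_{uv}={}&-\bar\phi\,(x_u+x_v)\xi_{uv}+\kappa_{uv}(d_v-d_u)\\&-\xi_{uv}\bigl(x_u(b_u+b'_v)+x_v(b_v+b'_u)\bigr)+e_{uv},\end{aligned}\tag{25}$$
where $\sum_v|e_{uv}|\lesssim\lambda\sqrt n$ and $\sum_{u,v}|e_{uv}|\lesssim\lambda n$.

Apply variation of constants to the first term. The remaining terms and the martingale increments at time $s$ are then multiplied by $e^{-(x_u+x_v)r}$, where $r=\Theta(t)-\Theta(s)$. To apply Freedman's inequality, replace $\Theta(t)$ by a fixed value and take a union bound over a polynomially fine grid of values.

We begin with one vertex. Put
$$O_u(t)=\max_z\Bigl|\sum_{v:\,x_v\le z}\xi_{uv}(0)\xi_{uv}(t)\Bigr|.$$
In each such sum, the martingale contributes $\tilde O(\sqrt n)$. The last three terms of (25) contribute $\lesssim\lambda\sqrt n+\lambda n(|b_u|+|b'_u|)$ per unit time. Hence
$$\|O(t)\|_2\lesssim n^{3/2}e^{-\lambda_*\Theta(t)}+n.\tag{26}$$

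Now sum over all cells. Since $\kappa_{uv}=x_ux_v\int_0^\infty e^{-(x_u+x_v)z}dz$, the matrix $\xi_{uv}(0)\kappa_{uv}e^{-(x_u+x_v)r}$ has operator norm $\lesssim\lambda\sqrt n$. So the second term of (25) contributes $\lesssim\lambda n$ per unit time, as does the last.

For the third term, use summation by parts in the order of the weights $x_v$. It contributes $\lesssim\lambda e^{-\lambda_*r}\|O(s)\|_2$ per unit time. By (26), all these contributions integrate to the stated error.

The martingale has jumps $-2B(\gamma)$, where $B(u,v)=\xi_{uv}(0)e^{-(x_u+x_v)r}$. By Lemma 5(a), $\mathbb EB(\gamma)^2\lesssim k+k^2a_M(B)^2$. Antisymmetry of $B$ and (26) give
$$|a_M(B)|=\frac1{\mathbb EL}\Bigl|\sum_{u,v}\bigl((\phi_u-\bar\phi)\kappa_{uv}+y_u\xi_{uv}\bigr)B(u,v)\Bigr|\lesssim n^{-1/2}+e^{-\lambda_*(\Theta(s)+r)}.$$
The quadratic variation is therefore $\lesssim n^2+n^{5/2}e^{-2\lambda_*\Theta(t)}$, and the jumps are $\lesssim k$. Freedman's inequality completes the proof. ∎

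At $t'=2\lambda_*^{-1}\log n$, Lemma 10 gives $|\Omega_{t'}|\le n^{1+o(1)}$. By (24), the same bound holds with probability $1-o(1)$ when $M_{t'}$ is replaced by an independent uniform matrix.

Note that $\xi_{uv}(0)^2\ge\delta^2$. At $t=c\lambda^{-1}\log n$ with $c$ small, the lemma gives $\Omega_t\ge n^{7/4}$.

Suppose now that there are no outliers. Up to an error $O(1/n)$, $r_i/n$ is an increasing bi-Lipschitz function of $x_i/\lambda$, and $c_j/n$ is a decreasing one of $x_j/\lambda$. So $n^{2-o(1)}$ cells have $x_i+x_j\le(1+o(1))\lambda_*$. For fixed $\alpha\in(0,1)$, Lemma 10 gives
$$\Omega_t\ge n^{1+\alpha-o(1)}\qquad\text{at }t=(1-\alpha)\lambda_*^{-1}\log n.$$
In both cases the overlap distinguishes $M_t$ from a uniform matrix. The distance to $U$ at the stated time therefore tends to one for all but a vanishing fraction of initial states.

Finally, the spectral theorem gives $\mathbb E\Omega_t-\mathbb E\Omega_{t'}\le Cn^2e^{-t\operatorname{gap}(P)}$. When there are no outliers, this forces $\operatorname{gap}(P)\le(1+o(1))\lambda_*$.

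### A.10 Proof of Theorems 1–3

It remains to pass to discrete time.

**Lemma 11.** *Every eigenvalue of $P$ is at least $-1+c$.*

*Proof.* Take $M\sim U$. Let $W$ be a Snake loop conditioned to have length in $[c_1k,2c_1k]$. For small $c_1$ this event has probability at least $c$, by Lemma 1(c,d). Choose a uniform allowed cell joining two vertices whose distance along $W$ is between $|W|/3$ and $|W|/2$.

The arc of this cell forms a cycle $\gamma$ with one part of $W$. Its reverse forms a cycle $\gamma'$ of $M^\gamma$ with the other part, and $(M^\gamma)^{\gamma'}=M^W$.

Given $(M,\gamma)$, there are $O(k)$ choices for the cell, and the other part has total weight $O(k/n)$. The cell is chosen with probability $O(k^{-2})$, and omitting it multiplies $w(\gamma)$ by $O(n)$. So $(M,\gamma)$ has probability at most $CU(M)w(\gamma)\le CU(M)P(M,\gamma)$. The same count applies to $(M^\gamma,\gamma')$, because reversing a path changes its weight by a bounded factor. Now
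$$2f(M)=\bigl(f(M)+f(M^\gamma)\bigr)-\bigl(f(M^\gamma)+f(M^W)\bigr)+\bigl(f(M^W)+f(M)\bigr).$$
Squaring and averaging gives $\langle f,f\rangle_U\le C\langle f,(I+P)f\rangle_U$. ∎

*Proof of Theorems 1–3.* The bounds on the gap were proved in Sections A.8 and A.9. The law at continuous time $t$ is a Poisson$(t)$ mixture of the laws after a whole number of steps. Distance to $U$ decreases with the number of steps. So the lower bounds of Section A.9 pass to $P$.

For the upper bound, take $t$ as in (24), fix $M_0$, and let
$$A=\{M:e^{t\mathcal L}(M_0,M)>2U(M)\}.$$
Then $e^{t\mathcal L}(M_0,A)=o(1)$. Each integer in $[t-\sqrt t,t]$ has Poisson probability at least $c/\sqrt t$. So for one such integer $s$ we have $P^s(M_0,A)=o(1)$, and $P^s(M_0,\cdot)\le C\sqrt t\,U$ outside $A$.

Let $g$ be the density of the part of $P^s(M_0,\cdot)$ outside $A$. Then $\|g\|_{L^2(U)}\le Ct^{1/4}$. Put $r=\lceil t^{0.99}\rceil$. For $0\le j\le3t^{0.6}$, Lemma 11 and the spectral theorem give
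$$\|P^r(I-P^j)g\|_{L^2(U)}\le Ct^{1/4}\bigl(j/r+(1-c)^r\bigr)=o(1).$$
Thus $P^{s+r}(M_0,\cdot)$ is within $o(1)$ of every $P^{s+r+j}(M_0,\cdot)$. Up to mass $o(1)$, the law $e^{(t+t^{0.6})\mathcal L}P^r(M_0,\cdot)$ is a mixture of these, and it is within $o(1)$ of $U$. Since $s+r=(1+o(1))t$ and $\alpha$ is arbitrary, the upper bound follows.

For the lazy chain, the upper bound follows from concentration of the number of non-lazy steps. The lower bound follows because $e^{t\mathcal L}$ is a Poisson$(2t)$ mixture of its powers. Finally, each step visits $O(\sqrt n)$ entries in expectation by Lemma 1(b), which gives the bound on the work. ∎
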